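# Sharp Convergence Rates for Training-Free Guided Diffusion by ADMM

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how quickly ADMM reaches a stationary point when it couples a diffusion prior with a guidance loss. Zhang et al. proved that the smallest squared residual among $T$ iterations is $o(1/T)$. For analytic guidance and exact prior updates, we improve this to $O((\log T)^{2r-2}/T^2)$, where $r$ is an effective dimension determined by the denoiser. The bound is non-asymptotic and uniform over all data distributions. If the guidance is convex or mildly nonconvex, as in every linear inverse problem, then both $r$ and the constant are bounded in terms of the initial energy, independently of the ambient dimension. One inner gradient step per iteration suffices, and inexact prior updates add only their average error. A matching lower bound shows that the rate is exact, including the power of the logarithm.

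## 1. Introduction

Training-free guidance turns a pretrained diffusion model into a conditional generator by pairing it with a loss that measures how well a sample meets a condition. Zhang et al. [1] assign the prior and the loss to separate variables and reconcile them by the Alternating Direction Method of Multipliers (ADMM). Their main theorem assumes that both terms are $L$-smooth, that the errors of the prior updates are summable, and that the numbers $K_t$ of inner gradient steps satisfy $\sum_t2^{-K_t}<\infty$. It concludes that the increments vanish and that the smallest squared increment is $o(1/T)$.

The worst-case bounds we know for related nonconvex plug-and-play methods have the same exponent. The rate $O(1/T)$ has been proved for ADMM with minimum mean squared error (MMSE) denoisers [2], for proximal gradient descent with such denoisers [3], and for annealed noise levels [4]. Each bound allows about $\varepsilon^{-2}$ iterations to reach a residual $\varepsilon$. Łojasiewicz arguments give faster eventual rates on a fixed analytic instance, but their constants depend on the instance in an uncontrolled way.

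We determine the worst-case rate by using the fact that a diffusion prior is a Gaussian convolution. An iteration with residual about $\varepsilon$ lowers the energy by about $\varepsilon^2$, and it can occur only near a value at which the objective is almost critical. We show that these values form a set of measure $O(\varepsilon\log^{r-1}(1/\varepsilon))$. Specifically, we prove three results.

- Theorem 1 recovers the conclusion of [1] with a fixed number of inner steps and only a one-sided curvature bound on the prior.
- Theorem 2, the main result, treats every diffusion prior with analytic guidance. With exact prior updates, only $O(\varepsilon^{-1}\log^{r-1}(1/\varepsilon))$ iterations of the entire run have residual above $\varepsilon$. A version for $C^k$ guidance is included.
- Theorem 3 gives a matching lower bound. It also shows that regularity beyond $L$-smoothness is necessary: without it, order $\varepsilon^{-2+2/(r+1)}$ iterations can be required.

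## 2. Preliminary

### 2.1. Diffusion Model

Let $p$ be any probability measure on $\mathbb R^d$. We fix a noise level $\sigma>0$ and measure lengths in units of $\sigma$, so a smoothness constant $L$ in the original units becomes $\sigma^2L$. Up to an additive constant, the negative log-density of the noisy data is

$$f(w):=-\log\int e^{-\|w-a\|^2/2}\,p(da)\ \ge 0.$$

The law of the clean point given $w$ is $\pi_w(da)=e^{f(w)-\|w-a\|^2/2}p(da)$. Its mean $m(w)$ is the MMSE denoiser, and we write $\Sigma(w)$ for its covariance. Differentiation gives Tweedie's formulas

$$\nabla f(w)=w-m(w),\qquad \nabla^2f(w)=I-\Sigma(w).$$

Since $\mathbb E_{\pi_w}e^{\|a-w\|^2/2}=e^{f(w)}$, Jensen's inequality gives

$$\operatorname{tr}\Sigma(w)+\|\nabla f(w)\|^2=\mathbb E_{\pi_w}\|a-w\|^2\le2f(w).\tag{2.1}$$

After the signal scaling $\sqrt{\bar\alpha_t}$ is divided out, the mean of a reverse diffusion step takes the form

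$$R_\tau(w):=w-\tau\nabla f(w),$$

where $\tau=\beta_t/(1-\bar\alpha_t)\in(0,1]$ in the usual notation.

### 2.2. Proximal Operator and ADMM

A function $g$ is $L$-smooth if $\nabla g$ is $L$-Lipschitz. It is $\ell$-weakly convex, with $\ell\ge0$, if $g+\frac\ell2\|\cdot\|^2$ is convex. We call $x$ a *$\delta$-proximal point* of $h$ at $\hat x$ if it minimizes $h+\frac\rho2\|\cdot-\hat x\|^2$ up to an additive error $\delta$. ADMM with penalty $\rho>0$ works with the augmented Lagrangian

$$\mathcal L(x,z,\nu):=h(x)+g(z)+\langle\nu,x-z\rangle+\frac\rho2\|x-z\|^2.$$

## 3. Conditional Generation by ADMM

For a negative log-prior $h$ and a guidance loss $g$, the decoupled problem of [1] is

$$\min_{x,z}\ h(x)+g(z)\quad\text{s.t.}\quad x=z.\tag{P}$$

We write $F=h+g$. As in the analysis of [1], the functions $h$ and $g$ are fixed during the run.

The prior update can be read in two ways: as an inexact proximal step for $f$, or as an exact proximal step for a modified prior. To cover both, we define

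$$h_0:=f,\qquad h_\tau(x):=\sup_w\Big\{f(w)-\frac{\|x-w\|^2}{2\tau}\Big\}\quad(0<\tau\le1).$$

**Proposition 1.** *For $\tau\in[0,1]$ we have $h_\tau\ge f$ and*

$$h_\tau(R_\tau(w))=f(w)-\frac\tau2\|\nabla f(w)\|^2\ \ge\ \frac12\operatorname{tr}\Sigma(w).\tag{3.1}$$

*If $\tau>0$, then $R_\tau(w)$ is an exact proximal point of $h_\tau$ at $w$ for $\rho=1/\tau$. If $\tau<1$, then $R_\tau$ is a diffeomorphism of $\mathbb R^d$, $\nabla h_\tau\circ R_\tau=\nabla f$, and $\nabla^2h_\tau\preceq(1-\tau)^{-1}I$.*

*Remarks.* This proximal interpretation goes back to [5, 6], and the supremum formula for $\tau=1$ appears in [3]. Suppose $0<\tau<1$ and $\rho=1/\tau$. By the Hessian bound, a reverse step computed with score error $\zeta$ is a $\delta$-proximal point of $h_\tau$ with $\delta=\tau\|\zeta\|^2/(2(1-\tau))$. The error may come from a learned network, which need not be a gradient field, or from the use of another noise level.

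## 4. Algorithm and Theoretical Analysis

We index the iterations forward in time.

> **Algorithm 1** (guided diffusion by ADMM, in the form analyzed in [1])
>
> **Input:** $x_0,z_0,\nu_0$, penalty $\rho$, step size $\eta$, integers $K_t\ge1$.
>
> For $t=0,1,2,\dots$:
> 1. Take a $\delta_t$-proximal point $x_{t+1}$ of $h$ at $\hat x_t=z_t-\nu_t/\rho$.
> 2. Obtain $z_{t+1}$ from $z_t$ by $K_t$ gradient steps of size $\eta$ on $\mathcal L(x_{t+1},\cdot,\nu_t)$.
> 3. Set $\nu_{t+1}=\nu_t+\rho(x_{t+1}-z_{t+1})$.

Our residual contains the increments bounded in [1], together with the gradient and the constraint violation:

$$\mathrm{res}_t^2:=\|x_{t+1}-x_t\|^2+\|z_{t+1}-z_t\|^2+\|\nabla F(x_{t+1})\|^2+\|x_{t+1}-z_{t+1}\|^2.$$

**Sufficient decreasing property.** The first result needs only the following assumption.

**(A)** The loss $g$ is $L$-smooth and $\rho\ge6L$. The prior $h$ is differentiable, $h-\frac{L_h}2\|\cdot\|^2$ is concave for some $L_h\ge0$, and $F\ge0$. Either $\eta=1/(\rho+L)$, or $0<\eta<1/(\rho+L)$ and $(1-\eta(\rho-L))^{K_t}\le1/12$ for all $t$.

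Put $e_t:=\nabla g(z_t)-\nu_t$, and define the energy and the dissipation by

$$E_t:=\mathcal L(x_t,z_t,\nu_t)+\frac3\rho\|e_t\|^2+\frac\rho8\|x_t-z_t\|^2,$$

$$D_t:=\frac1{12}\Big(\rho\|z_{t+1}-z_t\|^2+\rho\|x_t-z_t\|^2+\frac1\rho\|e_t\|^2\Big)+\delta_t.$$

**Theorem 1.** *Under (A), there is $C_1=C_1(\rho,L_h)\ge1$ such that, for all $t$,*

$$E_{t+1}+D_t\le E_t+2\delta_t,\qquad \mathrm{res}_t^2\le C_1D_t,\qquad 0\le E_{t+1}-F(x_{t+1})\le C_1D_t.\tag{4.1}$$

*If $\sum_t\delta_t<\infty$, then $\mathrm{res}_t\to0$, every cluster point of $(x_t)$ is stationary for $F$, and $\min_{t<T}\mathrm{res}_t^2=o(1/T)$.*

*Remarks.* The condition $\sum_t2^{-K_t}<\infty$ of [1] implies our condition on $K_t$ after finitely many iterations. Hence the limits and the rate in [1, Theorem 2] follow. That theorem is printed with $\rho\le1/(6L)$, whereas its proof uses $\rho>6L$ and an objective bounded below. We follow the proof. The Lyapunov argument is of a standard type [7–9].

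**Convergence analysis.** Now let $h=h_\tau$ and $g\ge0$. For $\tau<1$, Proposition 1 shows that the conditions on $h$ in (A) hold for every $p$. Fix an energy level $\Delta>0$ and set

$$\mathcal S:=\{w:F(R_\tau(w))\le\Delta\}.$$

**(B)** For each $x\in R_\tau(\mathcal S)$, the loss $g$ extends holomorphically from the real ball to the complex ball of radius $b$ about $x$, and $|g-g(x)|\le M$ there.

**(B$_k$)** For each $x\in R_\tau(\mathcal S)$, the loss $g$ is $C^k$ on the real ball of radius $b$ about $x$, and its derivatives of orders $1,\dots,k$ have operator norm at most $M$ there.

**(C)** The loss $g$ is $\ell$-weakly convex, and there are an integer $r\ge1$ and $\gamma>0$ such that $\lambda_{r+1}(\Sigma(w))\le1-\ell-\gamma$ for all $w\in\mathcal S$.

Here $\lambda_j$ is the $j$-th largest eigenvalue, with $\lambda_j=0$ for $j>d$. Since $\Sigma$ is the Jacobian of the denoiser, $r$ bounds the number of directions that the denoiser fails to contract.

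When $\ell<1$, condition (C) places no restriction on the data. Indeed, (3.1) gives $\operatorname{tr}\Sigma\le2\Delta$ on $\mathcal S$, so (C) holds with

$$r=\max\Big\{1,\Big\lfloor\frac{2\Delta}{1-\ell}\Big\rfloor\Big\},\qquad\gamma=1-\ell-\frac{2\Delta}{r+1}.\tag{4.2}$$

**Theorem 2.** *Let $p$ be any probability measure on $\mathbb R^d$, let $h=h_\tau$ with $\tau\in[0,1)$, and let $g\ge0$. Assume (A), (B) and (C). Let $\mathcal I$ be a finite or infinite interval of indices with $E_t,E_{t+1}\le\Delta$ for all $t\in\mathcal I$. Then, for $0<\varepsilon\le1/2$,*

$$\#\{t\in\mathcal I:\mathrm{res}_t>\varepsilon\}\le C\Big(\frac{\log^{r-1}(1/\varepsilon)}{\varepsilon}+\frac1{\varepsilon^2}\sum_{t\in\mathcal I}\delta_t\Big).\tag{4.3}$$

*If $|\mathcal I|=T\ge2$, then at least half of the indices $t\in\mathcal I$ satisfy*

$$\mathrm{res}_t^2\le C\Big(\frac{(\log T)^{2r-2}}{T^2}+\frac1T\sum_{s\in\mathcal I}\delta_s\Big).\tag{4.4}$$

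*The constant $C$ depends only on $\rho,\tau,\Delta,b,M,r,\gamma$, and in particular not on $p$ or $d$. Moreover:*

1. *If (B) is replaced by (B$_k$) with $k\ge3$, then (4.3) holds with first term $\varepsilon^{-1-(r-1)/(k-2)}$, and $C$ also depends on $k$.*
2. *If (C) is dropped, then all these statements hold with $r=d$, and $C$ depends on $d$.*

*Remarks.* Since $E_{t+1}\le E_t+\delta_t$, the energy condition holds on the whole run with $\Delta=E_0+\sum_t\delta_t$ when this sum is finite. One may also start $\mathcal I$ later, when the energy is lower.

The proof has three ingredients. The near-critical points are covered by a dimension-free number of small balls. In each ball, the problem reduces to $r$ variables. A quantitative Sard estimate then bounds the set of energy values at which slow iterations can occur.

**Optimality.** The next result shows that (4.3) has the correct order for every $r$.

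**Theorem 3.** *Fix $r\ge1$, $\tau\in[0,1)$, $L>0$, and $\rho,\eta,K_t$ as in (A). There are a distribution $p$ on $\mathbb R^{r+1}$, an initial point, and constants $\Delta,\ell,\gamma,c>0$ with the following property. For every sufficiently small $\varepsilon$, there is a loss $g\ge0$ satisfying (A), (B) with $b=M=1$, (C), and $E_0\le\Delta$, for which Algorithm 1 with $h=h_\tau$ and $\delta_t=0$ has*

$$\|\nabla F(x_t)\|>\varepsilon\qquad\text{for all }t\le c\,\varepsilon^{-1}\log^{r-1}(1/\varepsilon).$$

*If (B) is replaced by (B$_k$) with $k\ge2$, the same holds for all $t\le c\,\varepsilon^{-1-(r-1)/(k+r-1)}$, where $c$ also depends on $k$.*

*Remarks.* With exact prior updates, the worst-case rate under (A), (B) and (C) is therefore $\Theta((\log T)^{2r-2}/T^2)$. For $k=2$ the lower bound is $\varepsilon^{-2+2/(r+1)}$. Thus $L$-smoothness of the guidance alone permits no exponent better than that of [1] for all $r$. Sharpness refers to the parameter $r$ in (C). We do not claim that the automatic value (4.2) is the smallest possible.

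## 5. Applications

### 5.1. Linear Inverse Problems

Let $g(z)=\frac12\|Az-y\|^2$ and $L=\|A\|^2$. Then $\ell=0$, and (B) holds with $b=1$ and $M=\sqrt{2L\Delta}+L/2$. Take $\rho=1/\tau\ge6L$ with $0<\tau<1$. In each iteration, use one exact reverse step and one gradient step of size $1/(\rho+L)$. For any $\Delta\ge E_0$, Theorem 2 and (4.2) give

$$\min_{t<T}\mathrm{res}_t^2\le C(\rho,\Delta)\,\frac{(\log T)^{2r-2}}{T^2},\qquad r=\max\{1,\lfloor2\Delta\rfloor\}.$$

This holds in every dimension, for every data distribution and every measurement $y$, with no rank condition on $A$.

### 5.2. Full Denoising Steps

The proof also covers $\tau=\rho=1$ with exact updates $x_{t+1}=m(\hat x_t)$, which is plug-and-play ADMM with the MMSE denoiser. Here $h_1$ may be nonsmooth, and $\nabla h_1(x_{t+1})$ is read as the subgradient $\nabla f(\hat x_t)$. The vector $\xi$ in Appendix A.1 is then zero, so $L_h$ is not needed. Proposition 2 below includes $\tau=1$.

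The same argument applies to the iteration of [3], namely $x_{t+1}=m(w_t)$ with $w_t=x_t-\nabla g(x_t)$ and $L<1$. Proposition 1 and the descent lemma give

$$F(x_{t+1})\le F(x_t)-\tfrac{1-L}2\|x_{t+1}-x_t\|^2,\qquad\|\nabla f(w_t)+\nabla g(x_{t+1})\|\le2\|x_{t+1}-x_t\|.$$

So (4.1) holds with $z_t=x_t$, $E_t=F(x_t)$, $D_t=\frac{1-L}2\|x_{t+1}-x_t\|^2$ and $\delta_t=0$. For $g\ge0$ satisfying (B), the $O(1/T)$ squared-residual bound of [3] improves to (4.4), with a constant that also depends on $L$. The case $g=0$ is Gaussian mean shift.

## 6. Related Works

### 6.1. ADMM with Denoising Priors

Nonconvex ADMM is analyzed through the augmented Lagrangian in [7, 8], with linearized updates in [9], and with tight penalty ranges in [10]. Park et al. [11] prove asymptotic stationarity for MMSE denoisers. Shoushtari et al. [2] obtain $O(1/T)$ plus an averaged mismatch term, assuming that the implicit regularizer is smooth. Shrestha and Fu [12] give fixed-point guarantees for score-based denoisers. Hurault [4] treats gradient and proximal gradient methods under arbitrary monotone annealing to a positive noise level. That work permits slower annealing than our error term can absorb, and its worst-case rate is $O(1/T)$.

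### 6.2. Rates for Nonconvex Descent

Refinements from $O(\varepsilon^{-2})$ to $o(\varepsilon^{-2})$ on a fixed instance are studied in [13]. For general $L$-smooth functions the exponent $2$ is optimal, and deterministic first-order methods need order $\varepsilon^{-8/5}$ steps even under higher-order smoothness [14]. The dimension-free form of Theorem 2 therefore depends on the structure of the prior.

On a fixed analytic or definable instance, bounded descent sequences have finite length, which gives an eventual rate $o(1/T^2)$; see [15–17] and [4]. These results are not uniform over our class. For $r\ge2$, Theorem 3 shows that even a uniform $O(1/T^2)$ bound is false.

Several of our tools are classical. Bounding near-critical values by polynomial approximation is Yomdin's method [18], and Lemma 2 is an estimate of the kind developed there and by D'Acunto and Kurdyka [19]. The reduction to finitely many variables is the Lyapunov–Schmidt reduction used in Smale's version of Sard's theorem [20]. Our covering argument adapts Maurey's sampling method [21]. The winding valley in Theorem 3 is modeled on Nesterov's Chebyshev–Rosenbrock function [22].

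## 7. Conclusion and Future Work

We have determined the worst-case stationarity rate of ADMM with a diffusion prior and analytic guidance. Up to an exact power of a logarithm, it doubles the exponent of [1].

The constant in our proof is very large: the covering number alone is exponential in a polynomial of $\Delta$. The gain therefore concerns high accuracy, and better constants remain to be found. Our analysis uses a fixed objective at a positive noise level and a fixed guidance function. It makes no claim about the distribution of the generated samples. Extending it to guidance that changes with the noise level is a natural next step.

## Appendix A. Theoretical Analysis

**Conventions.** The positive constants $c,C$ may change from line to line and depend only on the parameters allowed in the statement being proved. Norms of derivatives are operator norms. Cauchy's estimates are applied along complex lines, so they do not involve $d$.

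### A.1. Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** The case $\tau=0$ follows from Section 2.1, so let $\tau>0$. Taking $w=x$ in the supremum gives $h_\tau\ge f$. Since $\nabla^2f\preceq I$, the function under the supremum is concave, and it is stationary at $w$ exactly when $x=R_\tau(w)$. Together with (2.1), this proves (3.1).

For all $x$ we have $h_\tau(x)+\|x-w\|^2/(2\tau)\ge f(w)$, with equality at $x=R_\tau(w)$. This is the proximal property.

If $\tau<1$, then $DR_\tau=(1-\tau)I+\tau\Sigma\succeq(1-\tau)I$, so $R_\tau$ is a diffeomorphism. Differentiating the identity in (3.1) gives $\nabla h_\tau\circ R_\tau=\nabla f$. Differentiating again gives

$$\nabla^2h_\tau\circ R_\tau=\nabla^2f\,(I-\tau\nabla^2f)^{-1}\preceq(1-\tau)^{-1}I.\qquad\blacksquare$$

**Proof of Theorem 1.** Write

$$\varphi=\mathcal L(x_{t+1},\cdot,\nu_t),\qquad s=z_{t+1}-z_t,\qquad q=\nu_{t+1}-\nabla g(z_t).$$

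The function $\varphi$ is $(\rho-L)$-strongly convex and $(\rho+L)$-smooth. The definitions give

$$\nabla\varphi(z_{t+1})=e_{t+1},\qquad\|q+e_{t+1}\|\le L\|s\|,\qquad\rho(x_{t+1}-z_{t+1})=q+e_t.\tag{A.1}$$

**Step 1: the inner loop.** If $K_t=1$ and $\eta=1/(\rho+L)$, then $(\rho+L)s=-\nabla\varphi(z_t)=q+\rho s$, so $q=Ls$. By (A.1) and the descent lemma,

$$\|q\|\le\tfrac\rho6\|s\|,\qquad\|e_{t+1}\|\le\tfrac\rho3\|s\|,\qquad\varphi(z_t)-\varphi(z_{t+1})\ge\tfrac\rho2\|s\|^2.$$

In all other cases $(1-\eta(\rho-L))^{K_t}\le1/12$. For $\eta=1/(\rho+L)$ and $K_t\ge2$, this follows from $(2/7)^2<1/12$. The gradient map is a contraction with factor $1-\eta(\rho-L)$, so successive gradient norms shrink by that factor. Hence

$$\|e_{t+1}\|\le\tfrac1{12}\|\nabla\varphi(z_t)\|\le\tfrac1{12}\big(\|e_{t+1}\|+\tfrac{7\rho}6\|s\|\big).$$

Using (A.1) and strong convexity, we obtain

$$\|q\|\le\tfrac{5\rho}{18}\|s\|,\qquad\|e_{t+1}\|\le\tfrac\rho9\|s\|,\qquad\varphi(z_t)-\varphi(z_{t+1})\ge\big(\tfrac5{12}-\tfrac19\big)\rho\|s\|^2.$$

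In both cases,

$$\varphi(z_t)-\varphi(z_{t+1})-\frac9{4\rho}\|q\|^2-\frac3\rho\|e_{t+1}\|^2\ge\frac\rho{12}\|s\|^2.\tag{A.2}$$

**Step 2: descent.** The $x$-update raises $\mathcal L$ by at most $\delta_t$. The dual update raises it by $\rho\|x_{t+1}-z_{t+1}\|^2$. By (A.1),

$$\frac{9\rho}8\|x_{t+1}-z_{t+1}\|^2\le\frac9{4\rho}\big(\|q\|^2+\|e_t\|^2\big).$$

Combining these facts with (A.2) gives

$$E_t-E_{t+1}\ge\frac\rho{12}\|s\|^2+\frac3{4\rho}\|e_t\|^2+\frac\rho8\|x_t-z_t\|^2-\delta_t\ge D_t-2\delta_t.$$

**Step 3: residuals.** The gradient of the $x$-subproblem at $x_{t+1}$ is $\xi=\nabla h(x_{t+1})+\nu_{t+1}+\rho s$. A gradient step of size $1/(\rho+L_h)$ would lower that subproblem by at least $\|\xi\|^2/(2(\rho+L_h))$. Therefore $\|\xi\|^2\le2(\rho+L_h)\delta_t$. Also,

$$\nabla F(x_{t+1})=\xi-\rho s+e_{t+1}+\nabla g(x_{t+1})-\nabla g(z_{t+1}),$$

$$x_{t+1}-x_t=(x_{t+1}-z_{t+1})+s-(x_t-z_t).$$

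Step 1 and (A.1) now give $\mathrm{res}_t^2\le CD_t$. Finally, at any index,

$$E-F(x)=\big[g(z)+\langle\nabla g(z),x-z\rangle-g(x)\big]-\langle e,x-z\rangle+\frac{5\rho}8\|x-z\|^2+\frac3\rho\|e\|^2.$$

The bracket has absolute value at most $\frac\rho{12}\|x-z\|^2$, and $|\langle e,x-z\rangle|\le\frac3\rho\|e\|^2+\frac\rho{12}\|x-z\|^2$. So $E-F(x)\ge0$, and at index $t+1$ it is at most $CD_t$. This proves (4.1).

If $\sum_t\delta_t<\infty$, summing (4.1) gives $\sum_t\mathrm{res}_t^2<\infty$. Thus the residuals vanish and cluster points are stationary. The rate follows from $\sum_{T/2\le t<T}\mathrm{res}_t^2\to0$. ∎

### A.2. Proof of Theorem 2

We begin with two dimension-free properties of Gaussian convolutions.

**Lemma 1.** *Let $\Delta'>0$.*

1. *If $f(w)\le\Delta'$, then $f$ extends holomorphically to the complex ball of radius $\theta=1/(4\Delta'+2)$ about $w$, and $|f-f(w)|\le1$ there.*
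2. *For $s>0$ and $n=\lceil4\Delta'/s^2\rceil$, the set $\{m(w):f(w)\le\Delta'\}$ is covered by at most $2e^{n\Delta'}$ closed balls of radius $2s$.*

*Proof.* For real $u$,

$$f(w+u)=f(w)+\tfrac12u\cdot u-\log\mathbb E_{\pi_w}e^{u\cdot(a-w)}.$$

With the bilinear dot product, the expectation is entire in $u\in\mathbb C^d$. Let $\|u\|\le\theta$. From $\|a-w\|\le(1+\|a-w\|^2)/2$ and Jensen's inequality,

$$\big|\mathbb E_{\pi_w}e^{u\cdot(a-w)}-1\big|\le\mathbb E_{\pi_w}e^{\theta\|a-w\|}-1\le e^{\theta(1/2+\Delta')}-1<0.3.$$

The principal logarithm gives the required extension and bound.

For the second claim, let $\mu$ be the law of the average of $n$ independent samples from $p$. By (2.1) and Markov's inequality, the average of $n$ independent samples from $\pi_w$ lies within $s$ of $m(w)$ with probability at least $1/2$. Since $\pi_w\le e^{\Delta'}p$, the closed ball of radius $s$ about $m(w)$ has $\mu$-measure at least $e^{-n\Delta'}/2$. A family of such centers with pairwise distances above $2s$ thus has at most $2e^{n\Delta'}$ members. A maximal family gives the cover. ∎

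Next we prove the polynomial Sard estimate with the dependence on the degree that we need. We use two classical facts.

- **Milnor's bound** [23, Theorem 3]. A subset of $\mathbb R^r$ defined by non-strict polynomial inequalities whose degrees sum to $D$ has at most $\frac12(2+D)(1+D)^{r-1}$ connected components.
- **Bézout's inequality.** A square polynomial system has at most as many nonsingular solutions as the product of its degrees.

**Lemma 2.** *Let $P$ be a real polynomial of degree at most $n$ on $\mathbb R^r$, with $n\ge1$. Let $S$ be the set of points of a closed ball of radius $\theta$ at which $\|\nabla P\|\le\varepsilon$. Then $P(S)$ is a union of at most $C_rn^r$ intervals and has measure at most $C_rn^{r-1}\theta\varepsilon$.*

*Proof.* By translating and scaling, take the unit ball and $\varepsilon=1$. Milnor's bound gives the number of intervals. Set

$$\Omega=\{\|u\|<2,\ \|\nabla P\|<2\},\qquad W=(4-\|u\|^2)(4-\|\nabla P\|^2).$$

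Then $W\ge9$ on $S$ and $W=0$ on $\partial\Omega$. By Sard's theorem, the map $Q(u,\lambda)=\nabla W(u)-\lambda\nabla P(u)$ has a regular value $a\in\mathbb R^r$ with $\|a\|\le1$. Hence

$$\Gamma=\{(u,\lambda):u\in\Omega,\ \nabla P(u)\ne0,\ Q(u,\lambda)=a\}$$

is a smooth one-dimensional manifold, possibly empty.

Let $y\in P(S)$ be a regular value of $P$. The maximum of $W-\langle a,u\rangle$ on $\overline\Omega\cap\{P=y\}$ is at least $8$, while its values on $\partial\Omega$ are at most $2$. The maximizer therefore lies in $\Omega$, and its Lagrange multiplier gives a point of $\Gamma$ at which $P=y$. Critical values are negligible, so the area formula yields

$$|P(S)|\le\int_\Gamma|dP|\le2\sum_{i=1}^r\int_\Gamma|du_i|=2\sum_{i=1}^r\int_{-2}^2\#(\Gamma\cap\{u_i=s\})\,ds.$$

For almost every $s$, the intersection is transversal. On the set where $\partial_jP\ne0$, the equation $Q_j=a_j$ determines $\lambda$. The other equations can there be replaced by

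$$(Q_l-a_l)\,\partial_jP-(Q_j-a_j)\,\partial_lP=0,\qquad l\ne j.$$

These $r-1$ polynomials do not involve $\lambda$ and have degree at most $3n$. The replacement is invertible, so transversal intersection points give distinct nonsingular solutions in the $r-1$ variables left after fixing $u_i=s$. By Bézout's inequality, there are at most $(3n)^{r-1}$ of them for each $j$. Thus $|P(S)|\le8r^2(3n)^{r-1}$. ∎

We now bound the near-critical values of the objective. Write $R=R_\tau$ and

$$H:=F\circ R=f-\frac\tau2\|\nabla f\|^2+g\circ R,\qquad G:=\nabla f+\nabla g\circ R,$$

$$Z_\varepsilon:=\{w\in\mathcal S:\|G(w)\|\le\varepsilon\}.$$

Then $\nabla H=DR\cdot G$, and $G=\nabla F\circ R$ when $\tau<1$. Let $\mathcal V_\varepsilon\subset\mathbb R$ be the open $\varepsilon^2$-neighborhood of $H(Z_\varepsilon)$.

**Proposition 2.** *Let $\tau\in[0,1]$, let $g\ge0$ be $L$-smooth, and assume (C). For $0<\varepsilon\le\varepsilon_0$,*

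$$|\mathcal V_\varepsilon|\le\begin{cases}C\varepsilon\log^{r-1}(1/\varepsilon)&\text{under (B)},\\ C\varepsilon^{1-(r-1)/(k-2)}&\text{under (B}_k\text{)},\ k\ge3.\end{cases}$$

*Here $C$ and $\varepsilon_0\in(0,1/2]$ depend only on $\Delta,b,M,r,\gamma$, an upper bound for $L$, and, in the second case, $k$. Without (C), the same holds with $r=d$.*

*Proof.* We may assume $r\le d$. We first work under (B).

**Step 1: local bounds.** Let $w\in Z_1$. Then $0\le g(R(w))\le\Delta$, and since $g$ is nonnegative and $L$-smooth, $\|\nabla g(R(w))\|\le\sqrt{2L\Delta}$. Hence $\|\nabla f(w)\|\le1+\sqrt{2L\Delta}$, and (3.1) gives

$$f(w)\le\Delta':=\Delta+\tfrac12\big(1+\sqrt{2L\Delta}\big)^2.$$

By Lemma 1(1), condition (B) and Cauchy's estimates, the maps $R,H,G$ extend holomorphically to a complex ball of radius $c$ about $w$. On that ball, $H$, $G$, and the first two derivatives of all three maps are bounded by $C$.

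**Step 2: covering.** For $w\in Z_\varepsilon$ and $x=R(w)$, Tweedie's formula gives

$$x+(1-\tau)\nabla g(x)=m(w)+(1-\tau)G(w),\qquad w=m(w)+G(w)-\nabla g(x).$$

Condition (C) implies $1-\ell\ge\gamma$, so $x\mapsto x+(1-\tau)\nabla g(x)$ is $\gamma$-strongly monotone. For $w,w'\in Z_\varepsilon$ we deduce

$$\|w-w'\|\le(1+L/\gamma)\big(\|m(w)-m(w')\|+2\varepsilon\big).$$

Now apply Lemma 1(2). For every $s>0$ there are $\varepsilon_0$ and $N$, depending only on $s$ and the allowed parameters, such that for $\varepsilon\le\varepsilon_0$ the set $Z_\varepsilon$ is covered by $N$ balls of radius $s$ centered in $Z_\varepsilon$.

Without (C), the same conclusion follows from Lemma 1(2) and $\|w-m(w)\|\le\sqrt{2\Delta'}$, with $N$ also depending on $d$.

**Step 3: nondegenerate directions.** Fix $w_0\in Z_\varepsilon$. Let $U$ be spanned by $r$ leading eigenvectors of $\Sigma=\Sigma(w_0)$, and let $V=U^\perp$. If $r=d$, then $V=\{0\}$ and this step is not needed. Put $J=(1-\tau)I+\tau\Sigma$, so that

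$$DG(w_0)=I-\Sigma+\nabla^2g(R(w_0))\,J.$$

On $V$, the matrices $J$ and $I-\Sigma$ commute and satisfy $0\preceq J\preceq I$ and $I-\Sigma\succeq(\ell+\gamma)I$. For $v\in V$, weak convexity therefore gives

$$\langle Jv,DG(w_0)v\rangle\ge\gamma\|Jv\|^2.$$

Thus $\|Jv\|\le\|DG(w_0)v\|/\gamma$, and

$$\gamma\|v\|\le\|(I-\Sigma)v\|\le(1+L/\gamma)\|DG(w_0)v\|.$$

Consequently $DG(w_0)|_V$ has a left inverse $B:\mathbb R^d\to V$ with $\|B\|\le C$.

**Step 4: reduction to $r$ variables.** For $u$ and $v$ in the complexifications of $U$ and $V$, define

$$\mathcal T_u(v)=v-B\big(G(w_0+u+v)-G(w_0)\big).$$

By Steps 1 and 3, there are radii $0<4s\le s_1$, depending only on the allowed parameters, such that for $\|u\|\le4s$ and $\|v\|\le s_1$ the bounds of Step 1 apply and

$$\|D_v\mathcal T_u(v)\|\le\tfrac12,\qquad\|\mathcal T_u(0)\|\le s_1/2.$$

We use this $s$ in Step 2. The map $\mathcal T_u$ is a contraction of the ball $\|v\|\le s_1$. Its fixed point $v(u)$ is holomorphic, as a uniform limit of holomorphic iterates, and it is real for real $u$. Hence

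$$\psi(u):=H(w_0+u+v(u))$$

is holomorphic and bounded by $C$ on $\|u\|<4s$.

Let $w=w_0+u+v\in Z_\varepsilon$ with $\|w-w_0\|\le s$. The contraction property gives

$$\|v-v(u)\|\le2\|v-\mathcal T_u(v)\|\le C\varepsilon.$$

Moreover, $\|\nabla H(w)\|\le C\varepsilon$, the Hessian of $H$ is bounded, and $\|Dv(u)\|\le C$ by Cauchy's estimate. Therefore

$$|H(w)-\psi(u)|\le C\varepsilon^2,\qquad\|\nabla\psi(u)\|\le C\varepsilon.\tag{A.3}$$

**Step 5: polynomial approximation.** Let $P$ be the Taylor polynomial of $\psi$ at $0$ of degree $n=\lceil2\log_2(1/\varepsilon)\rceil$. Then $|\psi-P|\le C2^{-n}\le C\varepsilon^2$ on the complex ball of radius $2s$. It follows that $\|\nabla\psi-\nabla P\|\le C\varepsilon^2$ on the ball of radius $s$.

By (A.3), the values of $H$ on $Z_\varepsilon\cap\{\|w-w_0\|\le s\}$ lie within $C\varepsilon^2$ of

$$P\big(\{u\in U:\|u\|\le s,\ \|\nabla P(u)\|\le C\varepsilon\}\big).$$

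By Lemma 2, this ball contributes at most $C(n^{r-1}\varepsilon+n^r\varepsilon^2)\le Cn^{r-1}\varepsilon$ to $|\mathcal V_\varepsilon|$. Summing over the $N$ balls proves the first bound.

**Step 6: finite smoothness.** Under (B$_k$), the maps $G$ and $H$ have bounded derivatives up to order $k-1\ge2$ on a real ball of radius $c$ about $w_0$. Steps 2–4 apply over the reals. The implicit function theorem gives $v\in C^{k-1}$. Differentiating $v(u)=\mathcal T_u(v(u))$ repeatedly and using $\|(I-D_v\mathcal T_u)^{-1}\|\le2$ bounds its derivatives. Thus $\|\psi\|_{C^{k-1}}\le C$, and (A.3) holds.

Decrease $\varepsilon_0$ so that $\theta:=\varepsilon^{1/(k-2)}\le s$. Cover $\{\|u\|\le s\}$ by $C\theta^{-r}$ balls of radius $\theta$. On each ball, the Taylor polynomial of degree $k-2$ approximates $\psi$ within $C\theta\varepsilon$ and its gradient within $C\varepsilon$. Since $\varepsilon^2\le\theta\varepsilon$, Lemma 2 shows that each ball contributes at most $C\theta\varepsilon$. The total is $C\varepsilon\theta^{1-r}$. ∎

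**Proof of Theorem 2.** Let $\delta_{\mathcal I}=\sum_{t\in\mathcal I}\delta_t$, which we may assume is finite.

**Step 1: one scale.** For $\alpha>0$, put

$$\mathcal I_\alpha=\{t\in\mathcal I:\alpha^2<D_t\le4\alpha^2\},\qquad\alpha'=3\sqrt{C_1}\,\alpha.$$

Suppose $\alpha'\le\varepsilon_0$. For $t\in\mathcal I_\alpha$, write $x_{t+1}=R(w)$. By (4.1), we have $w\in Z_{\alpha'}$ and $0\le E_{t+1}-H(w)\le4C_1\alpha^2$. Hence

$$[E_{t+1},E_{t+1}+\alpha^2]\subset\mathcal V_{\alpha'}.$$

The function $\Phi(y)=|\mathcal V_{\alpha'}\cap(-\infty,y]|$ is nondecreasing and $1$-Lipschitz. For every $t\in\mathcal I$, (4.1) therefore gives

$$\alpha^2\mathbf 1_{\{t\in\mathcal I_\alpha\}}\le\Phi(E_{t+1}+D_t)-\Phi(E_{t+1})\le\Phi(E_t)-\Phi(E_{t+1})+2\delta_t.$$

Summing over $\mathcal I$, we obtain

$$\alpha^2|\mathcal I_\alpha|\le|\mathcal V_{\alpha'}|+2\delta_{\mathcal I}.\tag{A.4}$$

If $\alpha'>\varepsilon_0$, we use instead $\alpha^2|\mathcal I_\alpha|\le\sum_{t\in\mathcal I}D_t\le\Delta+2\delta_{\mathcal I}$.

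**Step 2: all scales.** If $\mathrm{res}_t>\varepsilon$, then $t\in\mathcal I_\alpha$ for some $\alpha=2^j\varepsilon/\sqrt{C_1}$ with $j\ge0$. Insert Proposition 2 into (A.4) and sum the geometric series in $j$. The scales with $\alpha'>\varepsilon_0$ contribute at most $C(1+\varepsilon^{-2}\delta_{\mathcal I})$. This proves (4.3), including the versions under (B$_k$) and without (C).

**Step 3: the rate.** Take

$$\varepsilon=C'\Big(\frac{(\log T)^{r-1}}T+\sqrt{\delta_{\mathcal I}/T}\Big),$$

with $C'$ large, so that in particular $\varepsilon\ge1/T$. If $\varepsilon\le1/2$, the right side of (4.3) is at most $T/2$, which gives (4.4). If $\varepsilon>1/2$, the average of $\mathrm{res}_t^2$ over $\mathcal I$ is at most $C_1(\Delta+2\delta_{\mathcal I})/T\le C\varepsilon^2$, and Markov's inequality gives (4.4). ∎

### A.3. Proof of Theorem 3

**Step 1: the prior.** Let $p$ be uniform on the sphere of radius $\Lambda=\sqrt{10r+1}$ in $\mathbb R^{r+1}$. For $\omega$ uniform on the unit sphere, the classical product formula for Bessel functions states that

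$$\mathbb E\,e^{s\omega_1}=\prod_i\Big(1+\frac{s^2}{j_i^2}\Big),\qquad\sum_i\frac2{j_i^2}=\frac1{r+1},$$

where the $j_i$ are the positive zeros of $J_{(r-1)/2}$. Thus $f$ is radial, and its radial derivative at radius $s$ is

$$s\Big(1-\sum_i\frac{2\Lambda^2}{\Lambda^2s^2+j_i^2}\Big).$$

The bracket has positive derivative for $s>0$ and increases from $1-\Lambda^2/(r+1)<0$ to $1$. Hence $f$ is coercive and attains its minimum $f_*$ exactly on a sphere of some radius $s_*>0$, where its second radial derivative is positive.

On this sphere, $m(w)=w$, and $\Sigma(w)$ has $r$ eigenvalues equal to $1$ and one eigenvalue $\lambda<1$. From $\operatorname{tr}\Sigma=\Lambda^2-s_*^2$ we get $s_*^2>9r$.

The function $h_\tau\ge f$ is radial and equals $f_*$ on this sphere, which the diffeomorphism $R_\tau$ fixes pointwise. Put $\ell=\gamma=(1-\lambda)/4$. By continuity, we can choose $\Delta>f_*$ such that $f(R_\tau(w))\le\Delta$ implies

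$$\|R_\tau(w)\|^2\ge4r,\qquad\lambda_{r+1}(\Sigma(w))\le1-2\gamma.\tag{A.5}$$

Then (C) holds for every $\gamma$-smooth loss $g\ge0$.

**Step 2: the guidance.** For a large integer $N$, let $g=\kappa\psi$, where $\kappa=2\sqrt r\,N^{r-1}\varepsilon$ and

$$\psi(u)=1-\sin u_1+12\sum_{i=1}^{r-1}\big(2\sin u_{i+1}-\sin(Nu_i)\big)^2\ \ge0.$$

For (B), take $N=\lfloor\frac14\log(1/\varepsilon)\rfloor$. On the tube $\|\operatorname{Im}u\|\le1$ we have $|g|\le C\kappa e^{2N}$, which tends to $0$ with $\varepsilon$.

For (B$_k$), take $N=\lfloor c_0\varepsilon^{-1/(k+r-1)}\rfloor$ with $c_0$ small. The derivatives of $g$ up to order $k$ are then bounded by $C\kappa N^k\le Cc_0^{k+r-1}\le1$.

In both cases the required regularity holds with $b=M=1$, and $\kappa N^2$ can be made smaller than any fixed constant. In particular, $g$ is $\min\{L,\gamma\}$-smooth.

**Step 3: confinement to the valley.** Start from $x_0=z_0=(0,\dots,0,s_*)$ and $\nu_0=0$. For small $\varepsilon$,

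$$E_0=f_*+\kappa+3\kappa^2/\rho\le f_*+2\kappa\le\Delta.$$

Since $h_\tau\ge f_*$, Theorem 1 gives

$$\psi(x_t)\le2\quad\text{for all }t,\qquad\sum_t\|x_{t+1}-x_t\|^2\le2C_1\kappa.\tag{A.6}$$

Join consecutive iterates by line segments. The function $\psi$ is $CN$-Lipschitz, each segment has length at most $C\sqrt\kappa$, and $\kappa N^2$ is small. So $\psi\le3$ on the whole polygonal path, and every point $u$ of the path satisfies

$$|2\sin u_{i+1}-\sin(Nu_i)|\le\tfrac12,\qquad1\le i<r.\tag{A.7}$$

In particular, $|\sin u_{i+1}|\le3/4$. These coordinates start at $0$, so $|u_{i+1}|\le\pi/3$ along the path.

**Step 4: the gradient stays large.** Let $u$ be an iterate with $|u_1|\le1/2$. Define

$$v_1=1,\qquad v_{i+1}=\frac{N\cos(Nu_i)}{2\cos u_{i+1}}\,v_i\quad(1\le i<r).$$

Then $|v_i|\le N^{r-1}$ for $i\le r$. By Step 3 and (A.5), $\sum_{i\le r}u_i^2\le2r\le u_{r+1}^2$. We can therefore choose $v_{r+1}$ so that $v\perp u$ and $\|v\|\le\sqrt{2r}\,N^{r-1}$.

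The derivative of the radial function $h_\tau$ along $v$ is zero. So is the derivative of each squared term of $\psi$. Hence $\langle\nabla F(u),v\rangle=-\kappa\cos u_1$, and

$$\|\nabla F(u)\|\ge\frac{\kappa\cos(1/2)}{\sqrt{2r}\,N^{r-1}}>\varepsilon.$$

**Step 5: the valley is long.** Let $T$ be the first index with $\|\nabla F(x_T)\|\le\varepsilon$, which exists by Theorem 1. Call a time interval of the path an *$i$-crossing* if the values of $u_i$ at its endpoints differ by at least $1/2$. By Step 4, $[0,T]$ is a $1$-crossing.

During an $i$-crossing with $i<r$, the quantity $Nu_i$ sweeps an interval of length at least $N/2$. Consider the first hitting times of the successive points of $\pi/2+\pi\mathbb Z$ in this interval. At these times $\sin(Nu_i)$ alternates between $1$ and $-1$. By (A.7), $\sin u_{i+1}$ alternates between values at least $1/4$ and values at most $-1/4$. Each $i$-crossing thus contains at least $N/(2\pi)-2\ge N/10$ nonoverlapping $(i+1)$-crossings.

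By induction, the path up to time $T$ has length at least $\frac12(N/10)^{r-1}$. The Cauchy–Schwarz inequality and (A.6) give

$$\tfrac14(N/10)^{2r-2}\le2C_1\kappa\,T,\qquad\text{so}\qquad T\ge c\,\frac{N^{r-1}}{\varepsilon}.$$

Substituting the two choices of $N$ proves both claims. ∎
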